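\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}(T)}
\newcommand{\OO}{\mathcal{O}(T)}
\newcommand{\step}[1]{\noindent\textbf{\textit{\underline{Step #1:}}}\ }

\title{A direct proof of the saddle-point theorem for the minimal martingale measure in risk-sensitive asset management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deshpande \cite{D} studies a finite-horizon game between a risk-sensitive investor and a market that may, at no cost, add to the noise a drift affine in the factors. The factors are linear Gaussian, the stock covariance is nondegenerate, and the interest rate is deterministic and continuous. His main result describes a saddle point through a Riccati system, and is proved by way of an auxiliary game and a verification theorem. We give a short, self-contained proof for every risk parameter $\theta>-2$, $\theta\neq0$. We observe that the Riccati solution is identically zero, so the proposed equilibrium consists of the riskless strategy and the minimal martingale measure. Two supermartingales under the reference measure, together with a familiar use of Jensen's inequality, then finish the proof. We need no dynamic programming, no Girsanov theorem, and no Novikov or Kazamaki condition. The riskless strategy is the investor's only optimal strategy, whether or not short selling is allowed and whatever the correlation between stocks and factors.
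\end{abstract}

\noindent\emph{Keywords:} risk-sensitive asset management; minimal martingale measure; zero-sum game; model uncertainty.

\noindent\emph{Mathematics Subject Classification:} 91G10; 91A15, 60G44.

\section{Introduction}

In risk-sensitive asset management, a strategy $h$ with terminal wealth $V^h(T)$ is ranked by
\begin{equation}\label{crit}
-\frac{2}{\theta}\log E\big[V^h(T)^{-\theta/2}\big],\qquad \theta>-2,\quad \theta\neq0,
\end{equation}
where the horizon $T$ is finite and $\theta$ measures aversion to risk. Bielecki and Pliska \cite{BP} studied criteria of this type in a market driven by economic factors. Kuroda and Nagai \cite{KN} allowed the factors to be correlated with the stocks, and we use their model.

Let $W$ be an $(n+m)$-dimensional Brownian motion, with $n,m\geq1$, on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions. There are $n$ factors, $m$ stocks, and a bond with a continuous deterministic interest rate $r(t)$. The factors and stocks follow
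\begin{align}
dX(t)&=(b+BX(t))\,dt+\Lambda\,dW(t),\qquad X(0)=x\in\R^n,\label{X}\\
dS^i(t)/S^i(t)&=(a+AX(t))^i\,dt+(\Sigma\,dW(t))^i,\qquad i=1,\dots,m.\nonumber
\end{align}
The coefficients are constant, a prime denotes transposition, and $\Sigma\Sigma'$ is positive definite. Put $\delta(t)=a+AX(t)-r(t)\mathbf 1$. An investor who holds the proportions $h(t)\in\R^m$ in the stocks has wealth
\begin{equation}\label{V}
dV^h(t)/V^h(t)=\big(r(t)+h'(t)\delta(t)\big)\,dt+h'(t)\Sigma\,dW(t),\qquad V^h(0)=v>0.
\end{equation}
We let $\HH$ be \emph{any} class of progressively measurable strategies that contains $h=0$ and whose members satisfy $\int_0^T|h|^2dt<\infty$ a.s. This covers the class in \cite{D}, where $h$ must also be adapted to $(S,X)$ and have an exponential moment. It also covers that class with short selling forbidden.

Write $\Sigma^+=\Sigma'(\Sigma\Sigma')^{-1}$ and $\lambda(t)=\Sigma^+\delta(t)$, so that $\Sigma\lambda=\delta$. The F\"ollmer--Schweizer minimal martingale measure $\PP^*$ has density $D^*(T)$, where
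\begin{equation}\label{mmm}
D^*=\mathcal E\Big(-\int_0^{\cdot}\lambda'\,dW\Big),\qquad \mathcal E(M)=\exp\big(M-\tfrac12\langle M\rangle\big).
\end{equation}
This measure appears in a stability condition in \cite{KN}. Following remarks of Fleming and Sheu \cite{FS} and of F\"ollmer and Schweizer \cite{FoS}, Deshpande \cite{D} investigated its role through a game, called (\textbf{GI}), in which the market chooses the measure in \eqref{crit}. His main result \cite[Proposition 4.1]{D} says that if a certain Riccati equation is solvable, then controls built from its solution form a saddle point. The proof there changes measure a second time to obtain an auxiliary game (\textbf{GII}). It then establishes a verification theorem for the associated Isaacs equation, and returns to (\textbf{GI}) through Kazamaki's criterion. We know of no other proof of this result. We prove it as Proposition \ref{main}, without those steps and without the solvability hypothesis.

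The closest earlier work concerns the principle that an investor stays in the bond if one of the priors is a martingale measure. It goes back to Dow and Werlang \cite{DW} in one period. For continuous time see Schied \cite{Sch}, and Sass and Westphal \cite[Proposition 2.1 and Remark 2.2]{SW}, who also describe related results of {\O}ksendal and Sulem and of Biagini and P{\i}nar. Our use of Jensen's inequality is the same as that of Azevedo, Pinheiro, Xanthopoulos and Yannacopoulos \cite[Proposition 3.1 and Theorem 4.1]{APXY}.

To obtain Deshpande's result from this principle, two more things are needed. The first is the observation that his Riccati system is degenerate, so that his equilibrium really is the riskless one. The second is that the market's densities, whose integrands are unbounded, have mean one. This is a known fact of Bene\v s type \cite{Be}. Klebaner and Liptser \cite{KL}, following Hitsuda, prove such facts by an entropy bound, using Girsanov's theorem for stopped measures, Gronwall's inequality and uniform integrability. Related estimates under the reference measure are used in filtering \cite{BC,Ben}. We keep the entropy idea, but reduce it to one application of It\^o's formula.

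\medskip
\noindent\textbf{Key steps}

\noindent\textbf{Step 1:} A single Lyapunov function shows that each control of the market defines a probability measure.

\noindent\textbf{Step 2:} Under $\PP^*$, no strategy does better than the bond.

\noindent\textbf{Step 3:} The controls given by the Riccati system are the bond and $\PP^*$.

\noindent\textbf{Step 4:} The market cannot affect the payoff of the bond, so these controls form a saddle point.

\medskip
Besides It\^o's formula and optional stopping, the proof uses two elementary facts of stochastic calculus. A bounded local martingale is a martingale. A nonnegative It\^o process with constant initial value and nonpositive drift is a supermartingale, by localization and Fatou's lemma. No result of the works discussed above is assumed.

\section{The worst-case risk-sensitive game}

Let $\OO$ consist of all pairs of continuous deterministic functions $\eta:[0,T]\to\R^{n\times(n+m)}$ and $\xi:[0,T]\to\R^{1\times(n+m)}$. For such a pair define
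\begin{equation}\label{D}
\phi=\eta'X+\xi',\qquad D=\mathcal E\Big(-\int_0^{\cdot}\phi'\,dW\Big),\qquad d\PP^{\eta,\xi}=D(T)\,d\PP\quad\text{on }\mathcal F_T.
\end{equation}

\step{1} We check that $\PP^{\eta,\xi}$ has total mass one.

\begin{lem}\label{mass}
For every $(\eta,\xi)\in\OO$, the measure $\PP^{\eta,\xi}$ is a probability measure equivalent to $\PP$ on $\mathcal F_T$.
\end{lem}

\begin{proof}
The process $D$ is a strictly positive local martingale, so $E[D(T)]\leq1$. For the reverse inequality, set
\[
F=1+D\,\big(1+|X|^2+\log D\big).
\]
Clearly $F\geq D\log D$. Since $1+y\log y\geq0$ for $y>0$, we also have $F\geq D(1+|X|^2)>0$. By \eqref{X}, the equation $dD=-D\phi'dW$ and It\^o's formula, the drift of $F$ is
\[
D\Big(2X'(b+BX-\Lambda\phi)+\operatorname{tr}(\Lambda\Lambda')+\tfrac12|\phi|^2\Big)\ \leq\ cD(1+|X|^2)\ \leq\ cF
\]
for some constant $c\geq0$, because $\eta$ and $\xi$ are bounded. Thus $e^{-ct}F(t)$ is a supermartingale.

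Fix $N>1$ and let $\tau=T\wedge\inf\{t:D(t)\geq N\}$. On $\{\tau<T\}$ we have $D(\tau)=N$, so
\[
N\log N\;\PP(\tau<T)\leq E[F(\tau)]\leq e^{cT}F(0).
\]
The process $D$ stopped at $\tau$ is bounded, hence a martingale. Therefore
\[
1=E[D(\tau)]\leq E[D(T)]+N\,\PP(\tau<T)\leq E[D(T)]+\frac{e^{cT}F(0)}{\log N}.
\]
Now let $N\to\infty$.
\end{proof}

Put $p=-\theta/2$, so that $p<1$ and $p\neq0$. With $v$, $x$, $T$ and $\theta$ fixed, the payoff to the investor is
\begin{equation}\label{J}
\tilde J(h,\eta,\xi)=\frac1p\log E^{\eta,\xi}\big[V^h(T)^p\big]\in[-\infty,\infty].
\end{equation}

\noindent\textbf{Game GI.} \emph{Find a saddle point, that is, $\hat h\in\HH$ and $(\hat\eta,\hat\xi)\in\OO$ with}
\[
\tilde J(h,\hat\eta,\hat\xi)\leq\tilde J(\hat h,\hat\eta,\hat\xi)\leq\tilde J(\hat h,\eta,\xi)\qquad\text{\emph{for all} }h\in\HH,\ (\eta,\xi)\in\OO.
\]

\begin{rem}\label{star}
The pair
\[
\eta^*=(\Sigma^+A)',\qquad \xi^*(t)=\big(\Sigma^+(a-r(t)\mathbf 1)\big)'
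\]
lies in $\OO$ and gives $\phi=\lambda$. Hence $\PP^*=\PP^{\eta^*,\xi^*}$, and $\PP^*$ is a probability measure. The continuity of $r$, which makes $\xi^*$ continuous, is tacit in \cite{D}. It is needed there too, for the proposed market control to belong to $\OO$.
\end{rem}

\begin{rem}
In \cite{D} the wealth equation is written with drift $r+h'(\delta-\Sigma\phi)$ and noise $W^{\eta,\xi}=W+\int_0^\cdot\phi\,dt$. Substituting for $W^{\eta,\xi}$ gives \eqref{V}, so \eqref{J} is the payoff considered there. The density in \cite{D} is printed with $+\phi$, but the dynamics there and the identification of $\PP^*$ both require the sign in \eqref{D}. The other sign merely relabels $(\eta,\xi)$ as $(-\eta,-\xi)$.
\end{rem}

\section{An upper bound for game GI}

\step{2} The strategy $h=0$ has the deterministic terminal wealth $e^u$, where
\[
u=\log v+\int_0^T r(t)\,dt .
\]

\begin{prop}\label{bound}
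For every $h\in\HH$ we have $\tilde J(h,\eta^*,\xi^*)\leq u$.
\end{prop}

\begin{proof}
Let $Y(t)=v^{-1}e^{-\int_0^t r\,ds}\,V^h(t)$ and $w=\Sigma'h$. Since $h'\delta=w'\lambda$, equation \eqref{V} gives
\[
\log Y(t)=\int_0^t w'\,dW+\int_0^t\big(w'\lambda-\tfrac12|w|^2\big)\,ds .
\]
Adding $\log D^*(t)$ completes the square, and we obtain the usual deflator identity (compare \cite{KS})
\begin{equation}\label{prod}
D^*Y=\mathcal E\Big(\int_0^\cdot(w-\lambda)'\,dW\Big).
\end{equation}
The right side is a positive local martingale. Hence $\mu=E^*[Y(T)]=E[D^*(T)Y(T)]$ lies in $(0,1]$.

By Jensen's inequality, $E^*[Y(T)^p]\leq\mu^p$ if $0<p<1$, and $E^*[Y(T)^p]\geq\mu^p$ if $p<0$. In both cases
\begin{equation}\label{jensen}
\tilde J(h,\eta^*,\xi^*)-u=\frac1p\log E^*[Y(T)^p]\leq\log\mu\leq0 .
\end{equation}
This includes the case of an infinite expectation when $p<0$, where the left side is $-\infty$.
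\end{proof}

\section{Solving game GI}

\step{3} We recall the system of \cite{D}, with its terms collected. Let $\Pi=\Sigma^+\Sigma$ and
\begin{gather*}
K_0=\frac\theta2\Lambda\Big(I-\frac{\theta-2}{\theta}\Pi\Big)\Lambda',\qquad
K_1=B-\Lambda\Sigma^+A-\Lambda(I-\Pi)\eta',\\
\beta=b-\Lambda\Sigma^+(a-r\mathbf 1)-\Lambda(I-\Pi)\xi'.
\end{gather*}
The unknowns are a symmetric $n\times n$ matrix $Q$, a vector $q$ and a scalar $k$, all $C^1$ on $[0,T]$. They are to satisfy
\begin{align}
\dot Q-QK_0Q+K_1'Q+QK_1&=0, & Q(T)&=0,\label{Q}\\
\dot q+(K_1'-QK_0)q+Q\beta&=0, & q(T)&=0,\label{q}\\
\dot k+r+\beta'q+\tfrac{2-\theta}{4}\,q'\Lambda(I-\Pi)\Lambda'q&=0, & k(T)&=\log v.\label{k}
\end{align}
The controls proposed in \cite{D} are
\begin{equation}\label{hat}
\hat h=-(\Sigma\Sigma')^{-1}\Sigma\Lambda'(QX+q),\qquad
\hat\eta=\eta^*+Q\Lambda\Pi,\qquad
\hat\xi=\xi^*+q'\Lambda\Pi .
\end{equation}
The pair $(\eta,\xi)$ in $K_1$ and $\beta$ may be taken to be $(\hat\eta,\hat\xi)$ or any fixed element of $\OO$. The choice makes no difference below.

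\begin{lem}\label{ode}
The system \eqref{Q}--\eqref{k} has exactly one solution, namely
\[
Q=0,\qquad q=0,\qquad k(t)=\log v+\int_t^T r(s)\,ds .
\]
Consequently $\hat h=0$ and $(\hat\eta,\hat\xi)=(\eta^*,\xi^*)$.
\end{lem}

\begin{proof}
These functions solve the system. Conversely, take any solution. By \eqref{Q}, the function $Z=Q$ solves the homogeneous linear equation
\[
\dot Z+(K_1'-QK_0)Z+ZK_1=0,\qquad Z(T)=0,
\]
whose coefficients are continuous. So $Q=0$. Then \eqref{q} is homogeneous and linear with $q(T)=0$, so $q=0$. Finally \eqref{k} reads $\dot k=-r$.
\end{proof}

\step{4} We can now prove the main result of \cite{D}.

\begin{prop}\label{main}
In the model of Section 1, let $\theta>-2$, $\theta\neq0$. The system \eqref{Q}--\eqref{k} has a unique solution, and the controls \eqref{hat} form a saddle point of game \textup{(\textbf{GI})}. Moreover,
\begin{align*}
\sup_{h\in\HH}\ \inf_{(\eta,\xi)\in\OO}\tilde J(h,\eta,\xi)
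&=\inf_{(\eta,\xi)\in\OO}\ \sup_{h\in\HH}\tilde J(h,\eta,\xi)
=\tilde J(\hat h,\hat\eta,\hat\xi)\\
&=\tfrac12x'Q(0)x+q'(0)x+k(0)=\log v+\int_0^Tr(t)\,dt .
\end{align*}
At this saddle point $\hat h=0$ and $\PP^{\hat\eta,\hat\xi}=\PP^*$.
\end{prop}

\begin{proof}
By Lemma \ref{ode}, the solution exists and is unique, the controls are $(0,\eta^*,\xi^*)$, and $\frac12x'Q(0)x+q'(0)x+k(0)=u$. The controls are admissible, and $\PP^{\eta^*,\xi^*}=\PP^*$, by Remark \ref{star}.

The terminal wealth of $h=0$ is the constant $e^u$, so Lemma \ref{mass} gives $\tilde J(0,\eta,\xi)=u$ for every $(\eta,\xi)$. With Proposition \ref{bound} this yields the saddle-point property
\[
\tilde J(h,\eta^*,\xi^*)\leq u=\tilde J(0,\eta^*,\xi^*)=\tilde J(0,\eta,\xi).
\]
It follows that
\[
u\leq\sup_h\inf_{\eta,\xi}\tilde J\leq\inf_{\eta,\xi}\sup_h\tilde J\leq u. \qedhere
\]
\end{proof}

In \cite{D} the investor is found to hold only the bond in two situations. In the first, short selling is forbidden and the equilibrium measure is $\PP^*$. In the second, $\Sigma\Lambda'=0$. The equality case of \eqref{jensen} shows that neither assumption is needed.

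\begin{cor}
In the setting of Proposition \ref{main}, suppose that $h\in\HH$ maximizes $\inf_{\eta,\xi}\tilde J(h,\eta,\xi)$. Then $h=0$, $dt\otimes d\PP$-almost everywhere. In particular this holds at every saddle point.
\end{cor}

\begin{proof}
Such an $h$ has $\tilde J(h,\eta^*,\xi^*)\geq u$, so both inequalities in \eqref{jensen} are equalities. Since $y^p$ is strictly concave or strictly convex, $Y(T)=\mu=1$ a.s. The supermartingales $D^*Y$ and $D^*$ therefore start at $1$ and share a terminal value of mean $1$. Hence both are martingales, and they coincide. Thus $Y\equiv1$, and
\[
\int_0^Th'\Sigma\Sigma'h\,dt=\langle\log Y\rangle_T=0 .
\]
The conclusion follows because $\Sigma\Sigma'$ is positive definite.
\end{proof}

\begin{rem}
The market's equilibrium control is not unique. The proof of Proposition \ref{bound} applies to every $(\eta,\xi)\in\OO$ with $\Sigma\phi=\delta$. So $(0,\eta^*,\xi^*+z')$ is a saddle point for every $z$ in the $n$-dimensional kernel of $\Sigma$, even when $\Sigma\Lambda'=0$. The statement that the equilibrium measure is $\PP^*$ thus refers to the particular equilibrium \eqref{hat}. Among the solutions $\phi$ of $\Sigma\phi=\delta$, that equilibrium selects the shortest one, since $\lambda$ is orthogonal to $\ker\Sigma$.
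\end{rem}

\begin{rem}
We have not needed the auxiliary game (\textbf{GII}), but the same controls solve it by inspection. Up to a monotone transformation, its payoff is $\log v-\frac2\theta\log\tilde E\exp\big(\frac\theta2\int_0^Tg\,dt\big)$. Here $\tilde E$ is the expectation under a probability measure that depends on the controls, and
\[
g=\tfrac{\theta+2}{4}\,|\Sigma'h|^2-r-h'(\delta-\Sigma\phi).
\]
If $h=0$, then $g=-r$ and the payoff equals $u$. If $\phi=\lambda$, then $g\geq-r$ and the payoff is at most $u$.
\end{rem}

\begin{rem}
Step 4 relies on the interest rate being deterministic, as it is in \cite{D}. For a model with a stochastic rate, Zawisza \cite{Z} finds a worst-case measure that is not a martingale measure.
\end{rem}

\begin{thebibliography}{99}

\bibitem{APXY} Azevedo, N., Pinheiro, D., Xanthopoulos, S. Z. and Yannacopoulos, A. N. (2016). Who would invest only in the risk-free asset? arXiv:1608.02446.

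\bibitem{BC} Bain, A. and Crisan, D. (2009). \emph{Fundamentals of Stochastic Filtering}. Springer, New York.

\bibitem{Be} Bene\v s, V. E. (1971). Existence of optimal stochastic control laws. \emph{SIAM J. Control} \textbf{9}, 446--472.

\bibitem{Ben} Bensoussan, A. (1992). \emph{Stochastic Control of Partially Observable Systems}. Cambridge University Press.

\bibitem{BP} Bielecki, T. R. and Pliska, S. R. (1999). Risk-sensitive dynamic asset management. \emph{Appl. Math. Optim.} \textbf{39}, 337--360.

\bibitem{D} Deshpande, A. (2015). On the role of F\"ollmer--Schweizer minimal martingale measure in risk-sensitive control asset management. \emph{J. Appl. Probab.} \textbf{52}, no.~3. References are to the version arXiv:1407.6649.

\bibitem{DW} Dow, J. and Werlang, S. R. C. (1992). Uncertainty aversion, risk aversion, and the optimal choice of portfolio. \emph{Econometrica} \textbf{60}, 197--204.

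\bibitem{FS} Fleming, W. H. and Sheu, S. J. (2002). Risk-sensitive control and an optimal investment model II. \emph{Ann. Appl. Probab.} \textbf{12}, 730--767.

\bibitem{FoS} F\"ollmer, H. and Schweizer, M. (2010). Minimal martingale measure. In \emph{Encyclopedia of Quantitative Finance}. Wiley.

\bibitem{KS} Karatzas, I. and Shreve, S. E. (1998). \emph{Methods of Mathematical Finance}. Springer, New York.

\bibitem{KL} Klebaner, F. and Liptser, R. (2011). When a stochastic exponential is a true martingale. Extension of a method of Bene\v s. arXiv:1112.0430.

\bibitem{KN} Kuroda, K. and Nagai, H. (2002). Risk-sensitive portfolio optimization on infinite time horizon. \emph{Stoch. Stoch. Rep.} \textbf{73}, 309--331.

\bibitem{SW} Sass, J. and Westphal, D. (2019). Robust utility maximizing strategies under model uncertainty and their convergence. arXiv:1909.01830, version of March 2021.

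\bibitem{Sch} Schied, A. (2005). Optimal investments for robust utility functionals in complete market models. \emph{Math. Oper. Res.} \textbf{30}, 750--764.

\bibitem{Z} Zawisza, D. (2020). A note on the worst case approach for a market with a stochastic interest rate. arXiv:2001.01998.

\end{thebibliography}
\end{document}
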